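\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath, amsthm, amssymb, mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\SM}{SM}
\DeclareMathOperator{\MM}{MM}
\newcommand{\cF}{\mathcal{F}}

\begin{document}
\begin{frontmatter}
\title{Antimatroids Induced by Matchings: A Short Proof via Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kawase and Yamaguchi showed that the sets of right vertices covered by stable matchings, or by lexicographically tie-broken maximum-weight matchings, form an antimatroid as the set of available left vertices of a finite bipartite graph varies. They also showed that every antimatroid arises in both ways.
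We give a short proof that handles the two kinds of matchings together.
Each covered set is the support of a clearing price vector, and both antimatroid axioms follow by taking the coordinatewise maximum of two such vectors.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An \emph{antimatroid} on a finite set $V$ is a nonempty family $\cF\subseteq 2^V$ that is \emph{union-closed} and \emph{accessible}, the latter meaning that each nonempty $A\in\cF$ contains some $a$ with $A-a\in\cF$.
The monograph \cite{KLS} is a general reference.

Kawase and Yamaguchi \cite{KY} characterized antimatroids by matchings.
In a bipartite graph with strict preferences or with edge weights, keep only a set $X$ of left vertices, and let $F(X)$ be the set of right vertices covered by a stable matching or by the maximum-weight matching.
Ties between matchings of equal weight are broken lexicographically (see Definitions~\ref{def:SM} and~\ref{def:MM}).

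\begin{theorem}[Kawase--Yamaguchi \cite{KY}]\label{thm:main}
For a finite set $V$ and a family $\cF\subseteq 2^V$, the following are equivalent.
\begin{enumerate}
\item[$(a)$] $\cF$ is an antimatroid.
\item[$(b)$] $\cF$ is the image of the map induced by a stable matching instance.
\item[$(c)$] $\cF$ is the image of the map induced by a weighted matching instance.
\end{enumerate}
\end{theorem}

The difficulty lies in showing that the image is union-closed, since $F(X\cup Y)$ can be larger than $F(X)\cup F(Y)$.
The original proof, which is the only one we know of, does this twice.
For stable matchings, it derives a monotonicity lemma from the order-independence of deferred acceptance, passes to an instance with truncated preference lists, and returns by the McVitie--Wilson theorem \cite{MW}.
For weights, it proves a second monotonicity lemma, passes to an instance with replicated right vertices, and returns by a further exchange argument.
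A common framework for the two cases is requested in \cite[Section~5]{KY}.

We replace both arguments by one observation.
The set $F(X)$ is the support of a price vector at which the demands of $X$ match the supply.
The coordinatewise maximum of two such vectors has the same property for a suitable set of left vertices, and its support is the union of the two supports (Lemma~\ref{lem:join}).
Counting those left vertices gives accessibility as well (Theorem~\ref{thm:general}).
For each kind of matching, it then remains only to attach prices to a single matching.
No modified instance or separate monotonicity lemma is needed, and the only result we quote is the existence of stable matchings \cite{GS}.

The tools are familiar from the theory of markets.
Coordinatewise maxima underlie the lattice theorems of Conway (see \cite{Knuth}), Shapley and Shubik \cite{SS}, and Demange and Gale \cite{DG}.
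Our assumption on demands is a unit-demand form of the gross substitutes condition of Kelso and Crawford \cite{KC}.
The closest general framework is that of Galichon, Samuelson, and Vernet \cite{GSV}, who derive lattice theorems with and without transfers from a substitutes condition.
The prices we use for stable matchings are the cutoffs of Azevedo and Leshno \cite{AL}.
Tie-free prices for a unique optimum were obtained by Cohen-Addad, Eden, Feldman, and Fiat \cite{CEFF} and by Paes Leme and Wong \cite{PW}, and our construction follows \cite[Section~3]{CEFF}.
What we add is to take the maximum of prices belonging to \emph{different} sets of left vertices and to read off the antimatroid axioms from its support.

Section~\ref{sec:pre} fixes the definitions.
Section~\ref{sec:rep} proves that $(a)$ implies $(b)$ and $(c)$, using the construction of \cite{KY} with smaller weights.
Section~\ref{sec:induce} contains the new proof of the two converses.

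\section{Preliminaries}\label{sec:pre}

Let $G=(U,V;E)$ be a finite bipartite graph with left side $U$, right side $V$, and $E\subseteq U\times V$.
For $X\subseteq U$, let $G_X$ be the subgraph induced by $X\cup V$.
The partner of a vertex $t$ in a matching $M$ is written $M(t)$.
We put $M(t)=\bot$ if $t$ is unmatched, where $\bot$ is a new symbol.
The \emph{image} of a map $F\colon 2^U\to 2^V$ is the family $\{\,F(X)\mid X\subseteq U\,\}$.

\subsection{Stable Matchings}

In a \emph{stable matching instance} $(G,\succ)$, each vertex $t$ has a strict linear order $\succ_t$ on its neighbors and prefers all of them to $\bot$.
An edge $(u,v)$ \emph{blocks} a matching $M$ if $v\succ_u M(u)$ and $u\succ_v M(v)$, and $M$ is \emph{stable} if no edge blocks it.
Every instance has a stable matching \cite{GS}.
For each $X\subseteq U$, fix any stable matching $\SM(X)$ of $G_X$ under the restricted preferences.

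\begin{definition}\label{def:SM}
The map \emph{induced by} $(G,\succ)$ sends $X\subseteq U$ to the set $F(X)$ of right vertices covered by $\SM(X)$.
\end{definition}

In \cite{KY}, $\SM(X)$ is the output of deferred acceptance.
Our proofs apply to every choice.

\subsection{Maximum-Weight Matchings}\label{sec:preMM}

A \emph{weighted matching instance} $(G,w)$ has weights $w\colon E\to\mathbb{R}$ and a fixed enumeration $e_1,\dots,e_m$ of $E$.
Among the matchings of $G_X$ of largest total weight, let $\MM(X)$ be the one with the lexicographically smallest incidence vector.

\begin{definition}\label{def:MM}
The map \emph{induced by} $(G,w)$ sends $X\subseteq U$ to the set $F(X)$ of right vertices covered by $\MM(X)$.
\end{definition}

The tie-breaking rule can be absorbed into the weights.
Take $\delta>0$ smaller than every positive difference between the weights of two matchings, and subtract $\delta 2^{-i}$ from each $w(e_i)$.
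Then $\MM(X)$ becomes the \emph{only} maximum-weight matching of $G_X$, for every $X$.

\section{Representing Antimatroids by Matchings}\label{sec:rep}

Let $\cF$ be an antimatroid on $V$.
For each nonempty $A\in\cF$, choose $d(A)\in A$ with $A-d(A)\in\cF$.
Define the \emph{list} of $A$ to be the list of $A-d(A)$ followed by $d(A)$, the list of $\emptyset$ being empty.
If $A$ has list $(a_1,\dots,a_k)$, then each $A_i\coloneqq\{a_1,\dots,a_i\}$ belongs to $\cF$ and has list $(a_1,\dots,a_i)$.

Put $U\coloneqq\cF\setminus\{\emptyset\}$ and join each $A\in U$ to its elements.
Equip this graph $G$ with preferences and weights as follows:
\begin{itemize}
\item a left vertex $A$ with list $(a_1,\dots,a_k)$ has $a_1\succ_A\dots\succ_A a_k$ and $w(A,a_i)\coloneqq|V|+1-i$;
\item a right vertex orders its neighbors in any way that prefers each set to its proper supersets.
\end{itemize}
The graph, the preferences, and the plan of the next proof come from \cite[Section~3]{KY}.

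\begin{theorem}\label{thm:rep}
The maps induced by these instances $(G,\succ)$ and $(G,w)$ both have image $\cF$.
\end{theorem}

\begin{proof}
Let $X\subseteq U$, and let $M$ be $\SM(X)$ or $\MM(X)$.
If $(A,a_i)\in M$, then every $a_j$ with $j<i$ is covered: otherwise $(A,a_j)$ would block $M$ or be a heavier replacement for $(A,a_i)$, respectively.
Hence $F(X)$ is the union of the sets $A_i$ over $(A,a_i)\in M$, and so lies in $\cF$.

Conversely, let $A\in\cF$ have list $(a_1,\dots,a_k)$, and take $X=\{A_1,\dots,A_k\}$.
Then $F(X)\subseteq A$.
A stable matching of $G_X$ that contains $(A_j,a_j)$ for all $j<i$ also contains $(A_i,a_i)$, since $A_i$ and $a_i$ are each other's best remaining neighbors.
By induction it covers $A$.
In the weighted case, all edges of $G_X$ at $a_i$ have the same positive weight.
Since the matching $\{(A_1,a_1),\dots,(A_k,a_k)\}$ covers $A$, so does every maximum-weight matching.
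Thus $F(X)=A$ in both cases.
\end{proof}

\begin{remark}
These weights lie in $\{1,\dots,|V|\}$.
The arXiv version of \cite{KY} uses $2^{|V|b(A)+i}$ for a numbering $b$ of $U$, where $+i$ is evidently a misprint for $-i$.
As printed, for $\cF=\{\emptyset,\{x\},\{x,y\}\}$, the left vertex $\{x,y\}$ alone would be matched to $y$.
\end{remark}

\section{Antimatroids Induced by Prices and Matchings}\label{sec:induce}

We first give a sufficient condition for the image of a map to be an antimatroid, and then check it for both kinds of instances.

\subsection{Antimatroids Induced by Clearing Prices}

A \emph{price vector} is a function $p\colon V\cup\{\bot\}\to\mathbb{R}_{\ge0}$ with $p(\bot)=0$.
Its \emph{support} is $\supp p\coloneqq\{\,v\mid p(v)>0\,\}$.
The coordinatewise maximum $p\vee q$ has support $\supp p\cup\supp q$.

Suppose that, at each price vector $p$, each $u\in U$ has a \emph{demand} $D_u(p)\in V\cup\{\bot\}$, which does not change when only other prices rise:
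\begin{equation}\tag{S}\label{eq:S}
D_u(p)=v,\quad r\ge p,\quad r(v)=p(v)\qquad\Longrightarrow\qquad D_u(r)=v.
\end{equation}
This includes the case $v=\bot$.
Call $u$ \emph{active} at $p$ if $D_u(p)\ne\bot$.

\begin{definition}
A price vector $p$ \emph{clears} $X\subseteq U$ if $u\mapsto D_u(p)$ is a bijection from the members of $X$ active at $p$ onto $\supp p$.
\end{definition}

\begin{lemma}\label{lem:join}
If $p$ clears $X$ and $q$ clears $Y$, then $p\vee q$ clears a set $Z\subseteq X\cup Y$ of size $|\supp p\cup\supp q|$, all of whose members are active at both $p$ and $q$.
\end{lemma}

\begin{proof}
Let $r=p\vee q$ and $v\in\supp r$.
If $r(v)=p(v)$, let $z_v$ be the member of $X$ that demands $v$ at $p$.
Otherwise $r(v)=q(v)$, and we let $z_v$ be the member of $Y$ that demands $v$ at $q$.
In either case $D_{z_v}(r)=v$ by \eqref{eq:S}.
So the $z_v$ are distinct, and $r$ clears $Z\coloneqq\{\,z_v\mid v\in\supp r\,\}$.
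By \eqref{eq:S} again, a vertex that demands $\bot$ at $p$ or at $q$ demands $\bot$ at $r$, and hence is not in $Z$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $U$ and $V$ be finite sets, with demands satisfying \eqref{eq:S}, and let $F\colon 2^U\to2^V$.
If every $X\subseteq U$ is cleared by some price vector with support $F(X)$, then the image of $F$ is an antimatroid.
\end{theorem}

\begin{proof}
Consider Lemma~\ref{lem:join} when $Y\subseteq X$.
Then $Z$ consists of members of $X$ active at $p$.
There are only $|\supp p|$ of these, while $|Z|=|\supp p\cup\supp q|$.
So $Z$ contains all of them, and
\begin{equation}\label{eq:count}
\supp q\subseteq\supp p,\quad\text{and each $u\in X$ active at $p$ is active at $q$.}
\end{equation}
Taking $Y=X$, we see that all vectors clearing $X$ have the same support, namely $F(X)$.
For arbitrary $X$ and $Y$, Lemma~\ref{lem:join} therefore gives a set $Z$ with $F(Z)=F(X)\cup F(Y)$.
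Thus the image is union-closed.

For accessibility, let $F(X)\neq\emptyset$ and let $p$ clear $X$.
Deleting the inactive members of $X$ leaves a set cleared by $p$, so we may assume there are none.
Pick $x\in X$ and let $q$ clear $Y\coloneqq X-x$.
By \eqref{eq:count}, $F(Y)\subseteq F(X)$ and every member of $Y$ is active at $q$.
Hence $|F(Y)|=|Y|=|F(X)|-1$.
\end{proof}

\subsection{Prices for Stable Matchings}

\begin{theorem}\label{thm:SM}
The image of the map $F$ induced by any stable matching instance is an antimatroid.
\end{theorem}

\begin{proof}
For each $v\in V$, number the neighbors of $v$ as $1,2,\dots$ from worst to best, and let $\rho_v(u)$ be the number of $u$.
Say that $u$ can \emph{afford} a neighbor $v$ at $p$ if $p(v)\le\rho_v(u)$.
Let $D_u(p)$ be the best neighbor that $u$ can afford, or $\bot$ if there is none.
Raising other prices only removes alternatives, so \eqref{eq:S} holds.

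Given $X\subseteq U$, let $M=\SM(X)$.
Put $p(v)\coloneqq\rho_v(M(v))$ for $v\in F(X)$ and $p(v)\coloneqq0$ elsewhere, so that $\supp p=F(X)$.
A vertex $u\in X$ can afford its partner, if it has one.
Any other neighbor $v$ that it can afford satisfies $u\succ_v M(v)$, and then $M(u)\succ_u v$ by stability.
Hence $D_u(p)=M(u)$ for all $u\in X$.
So $p$ clears $X$, and Theorem~\ref{thm:general} applies.
\end{proof}

\subsection{Prices for Maximum-Weight Matchings}

\begin{theorem}\label{thm:MM}
The image of the map $F$ induced by any weighted matching instance is an antimatroid.
\end{theorem}

\begin{proof}
Perturb $w$ as in Section~\ref{sec:preMM}, and put $w(u,\bot)\coloneqq0$.
The \emph{options} of $u\in U$ are its neighbors and $\bot$.
Let $D_u(p)$ be the first option $v$, in a fixed order on $V\cup\{\bot\}$, that maximizes $w(u,v)-p(v)$.
Raising other prices only makes the alternatives worse, so \eqref{eq:S} holds.

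Given $X\subseteq U$, let $M=\MM(X)$.
For each $u\in X$ and each option $v\ne M(u)$ of $u$, draw an arc from $M(u)$ to $v$ with \emph{gain} $w(u,v)-w(u,M(u))$.
This arc stands for moving $u$ to $v$.
In the resulting digraph on $V\cup\{\bot\}$, take a simple directed cycle, or a nontrivial simple directed path ending outside $F(X)$.
Its arcs move distinct left vertices to distinct options, and every vertex of $F(X)$ that is entered is also vacated.
Together the moves produce another matching of $G_X$, so their total gain is negative.
Add to every gain an $\varepsilon>0$ so small that these finitely many totals stay negative.

Let $p(v)$ be the largest gain of a directed walk ending at $v$, where the walk with no arcs has gain $0$.
All cycles have negative gain, so the maximum exists and is attained by a simple path.
Thus $p\ge0$, and $p$ vanishes outside $F(X)$, in particular at $\bot$.
Extending a best walk to $M(u)$ by one arc gives
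\[
w(u,M(u))-p(M(u))\ \ge\ w(u,v)-p(v)+\varepsilon
\]
for each $u\in X$ and each option $v\ne M(u)$ of $u$.
Now raise $p$ by $\varepsilon/2$ on $F(X)$.
Then $\supp p=F(X)$, and $M(u)$ is still the unique best option of each $u\in X$.
So $p$ clears $X$, and Theorem~\ref{thm:general} applies.
\end{proof}

Theorems~\ref{thm:rep}, \ref{thm:SM}, and~\ref{thm:MM} together prove Theorem~\ref{thm:main}.

\begin{example}
Let $V=\{a,b,c\}$, and take four edges with $w(u_1,a)=6$, $w(u_2,a)=4$, $w(u_2,c)=1$, and $w(u_3,b)=2$.
Write prices in the order $a,b,c$.
Then $(5,0,0)$ clears $X=\{u_1\}$ and $(1,1,0)$ clears $Y=\{u_2,u_3\}$.
Their maximum $(5,1,0)$ clears $Z=\{u_1,u_3\}$, so $F(Z)=\{a,b\}=F(X)\cup F(Y)$, whereas $F(X\cup Y)=\{a,b,c\}$.
\end{example}

\section{Concluding Remark}

Theorem~\ref{thm:general} is a sufficient condition covering both kinds of matchings, as asked for in \cite[Section~5]{KY}.
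It is not a necessary condition on the map.
By \eqref{eq:count} it forces $F$ to be monotone, and permuting the values of $F$ can destroy monotonicity without changing the image.
It does account for all antimatroids: each is the image of an induced map by Theorem~\ref{thm:rep}, and every induced map satisfies the condition.

\end{document}
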